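\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newcommand{\hB}{\widehat B}
\newcommand{\oB}{\overline B}

\begin{document}

\title{The Class of Constant-Coefficient Delay Systems Whose LQG Mean-Field Game Is Uniquely Solvable for Every Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the linear-quadratic-Gaussian (LQG) mean-field game of Li and Wang, in which agents with state and control delays interact through their delayed average control. For constant dynamics in any dimension, we determine exactly when the equilibrium exists and is unique for all horizons and all time-dependent cost weights with the usual positivity. Apart from degenerate cases, the control must act along a single eigenvector of the drift, the state delay must vanish on that vector, and two sign conditions must hold. These conditions allow arbitrarily strong, non-monotone interaction. Their sufficiency comes from the fact that a Jordan curve winds at most once around a point. If the weights may depend on the common noise, exactly one further sign condition is needed. Both classifications are also obtained for every finite population with decentralized strategies.
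\end{abstract}

\section{Introduction}

Mean-field game theory \cite{HMC,LL} replaces a game among many small agents by a control problem and a consistency condition. In LQG models the control problem is convex, but the consistency condition can fail on long horizons; see \cite{BSYY} for systems without delay. Games with delay have been studied in connection with systemic risk \cite{CFMS,FZ}, and through dynamics in Hilbert spaces \cite{FGG,LF}.

Li and Wang \cite{LW} introduced a model in which the drift of an agent contains its current control, its delayed control, and the delayed average control of the others, with coefficients $B$, $\tB$ and $\hB$; see also Huang and Li \cite{HL}. In \cite{LW} the consistency condition is treated on an arbitrary horizon by appeal to the continuation method \cite{PW,CWY}, assuming only bounded coefficients and positive weights. That method applies to the problem of one agent. In the consistency system, however, the forward equation carries $\tB+\hB$ while the optimality condition carries $\tB$, and monotonicity is lost. Section~\ref{s:cases} gives a game that meets the assumptions of \cite{LW} and has no equilibrium. We therefore ask: \emph{for which dynamics is positivity of the weights enough?}

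The arbitrary-horizon results known to us for games with memory treat particular models or give sufficient conditions of monotone type. Abi Jaber, Neuman and Vo\ss\ \cite{ANV} solve a general class of such games with common noise when the interaction operators are nonnegative definite. Neuman and Tuschmann \cite{NT} assume coercivity. Fontana, Martini and Pham \cite{FMP} treat Volterra dynamics under a smallness or a monotonicity condition.

Here the question is answered completely for constant dynamics and time-dependent weights. For illustration, take a scalar state with $B=1$, $\hB\ne0$ and no undelayed state term in the drift, and put $\beta=\tB$, $\gamma=\tB+\hB$. There is a unique equilibrium for all horizons and all deterministic weights if and only if there is no state delay and
\[
\beta\gamma\ge0,\qquad(1+\beta)(1+\gamma)\ge0 .
\]
For weights adapted to the common noise, one must add
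\[
\beta\gamma(1-\beta)(1-\gamma)\ge0 .
\]
In higher dimensions nothing else occurs, apart from degenerate cases. For suitable weights these games have an indefinite consistency operator, so their solvability does not follow from coercivity.

Several tools are borrowed. Testing a positively weighted family of matrices through products of minors is known from reaction network theory \cite{CF,MFR}. Truncated operators are used to handle noise in \cite{ANV}. Lemma~\ref{l:wind} combines gain graphs \cite{Z} with the planarity of queue layouts \cite{HR}. Backward induction with a uniform step is a standard device for forward-backward equations \cite{D}.

Section 2 sets up the game. Section 3 derives the consistency equation and states the classification, which is proved in Sections 4 and 5. Section 6 treats finite populations, and Section 7 discusses two special cases.

\section{Problem formulation}

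Let $W^0,W^1,\dots,W^N$ be independent Brownian motions, each of dimension at least one. Let $(\cF^0_t)$ and $(\cF^i_t)$ be the augmented filtrations of $W^0$ and of $(W^0,W^i)$. For $0\le i\le N$, let $\cU_i$ be the Hilbert space of square integrable, $(\cF^i_t)$-progressive, $\R^k$-valued processes on $[0,T]$. The orthogonal projection onto $\cU_i$ is $(\Pi^iu)_t=\E[u_t|\cF^i_t]$.

Agent $i\ge1$ chooses $u^i\in\cU_i$, and its state in $\R^n$ satisfies
\begin{equation}\label{state}
\begin{aligned}
dx^i_t={}&\Big[Ax^i_t+\tA x^i_{t-\delta}+Bu^i_t+\tB u^i_{t-\theta}
+\frac1{N-1}\sum_{j\ne i}\hB u^j_{t-\theta}\Big]dt\\
&+\sigma_tdW^i_t+\sigma^0_tdW^0_t,
\end{aligned}
\end{equation}
with $x^i_0=a$, $x^i=\xi$ on $[-\delta,0)$ and $u^i=\eta$ on $[-\theta,0)$. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The cost is
\begin{equation}\label{cost}
\mathcal J^i=\frac12\E\Big[\int_{[0,T]}\langle Q_tx^i_t,x^i_t\rangle\,\mu(dt)
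+\int_0^T\langle\Lambda_tu^i_t,u^i_t\rangle\,dt\Big].
\end{equation}
Up to a constant this is the cost in \cite{LW}, where $Q_t=R_t+\widetilde R_{t+\delta}$ for $t<T$, $Q_T=M$ and $\Lambda_t=N_t+\widetilde N_{t+\theta}$. We assume throughout:
\begin{description}
\item[(H1)] The \emph{dynamics} consist of constant matrices $A,\tA,B,\tB,\hB$ and delays $\delta,\theta>0$. The \emph{data} $a,\xi,\eta,\sigma,\sigma^0$ are deterministic and square integrable.
\item[(H2)] The \emph{weights} $Q,\Lambda$ are symmetric, bounded and $(\cF^0_t)$-progressive, with $Q\ge0$ and $\Lambda$ uniformly positive definite.
\end{description}
We call the whole class (H2) \emph{random weights}. The subclass of \emph{deterministic weights} is the one used in \cite{LW}.

\medskip\noindent\textbf{Problem (LD).} Find a Nash equilibrium of \eqref{state}--\eqref{cost} in $\cU_1\times\dots\times\cU_N$.

\section{The limiting problem and the consistency equation}

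Let $\Phi=0$ on $(-\infty,0)$, $\Phi(0)=I$ and $\dot\Phi(t)=A\Phi(t)+\tA\Phi(t-\delta)$ for $t>0$. Put $\oB=\tB+\hB$ and
\[
L(t)=\Phi(t)B+\Phi(t-\theta)\tB,\qquad K(t)=\Phi(t)B+\Phi(t-\theta)\oB .
\]
These are the responses of a state to an impulse applied by its owner alone and by all agents. They are right continuous and can jump only at $0$ and $\theta$. Write
\[
(\cL u)_t=\int_0^tL(t-s)u_s\,ds,\qquad(\cL^*y)_s=\int_{[s,T]}L(t-s)^\top y_t\,\mu(dt),
\]
and define $\cK$ from $K$ in the same way. If $\zeta^i$ is the state when all controls vanish on $[0,T]$, then
\begin{equation}\label{voc}
x^i=\zeta^i+\cL u^i+(\cK-\cL)\frac1{N-1}\sum_{j\ne i}u^j .
\end{equation}

\noindent\textbf{Problem (MF).} Find $u^i\in\cU_i$ and $m=\Pi^0u^i$ such that $u^i$ minimizes \eqref{cost} when the average in \eqref{voc} is replaced by the fixed process $m$.

\medskip
The process $\hB m_{t-\theta}$ is the limit $m_0^\theta(t)$ of \cite{LW}. Let $\E^0=\E[\,\cdot\,|\cF^0_T]$ and $\bar\zeta=\E^0\zeta^i$, which does not depend on $i$.

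\begin{proposition}\label{p:nce}
The solutions of \textup{(MF)} are $u^i=m+\check u^i$, where $m\in\cU_0$ is any solution of
\begin{equation}\label{nce}
\cT m=-\Pi^0\cL^*Q\bar\zeta,\qquad\cT:=\Lambda+\Pi^0\cL^*Q\cK,
\end{equation}
and $\check u^i\in\cU_i$ is the unique solution of
\begin{equation}\label{fluct}
(\Lambda+\Pi^i\cL^*Q\cL)\check u^i=-\Pi^i\cL^*Q(\zeta^i-\bar\zeta).
\end{equation}
Moreover $\E^0\check u^i=0$.
\end{proposition}

\begin{proof}
By strict convexity, optimality is equivalent to
\begin{equation}\label{foc}
\Lambda u^i+\Pi^i\cL^*Q\big(\zeta^i+\cL u^i+(\cK-\cL)m\big)=0 .
\end{equation}
The operator $\E^0$ commutes with $\Lambda,Q,\cL,\cL^*,\cK$, and $\E^0\Pi^i=\Pi^i\E^0=\Pi^0$. Applying $\E^0$ and $I-\E^0$ splits \eqref{foc} into \eqref{nce} and \eqref{fluct}. The operator in \eqref{fluct} is coercive. So that equation has exactly one solution, and applying $\E^0$ to it gives $\E^0\check u^i=0$. Adding the two equations proves the converse.
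\end{proof}

\begin{definition}
The dynamics are \emph{universally solvable} for a class of weights if \textup{(MF)} has exactly one solution for every $T>0$, all data and all weights in the class.
\end{definition}

Consider the following conditions.
\begin{description}
\item[(C0)] $\hB=0$; or $B=\tB=0$; or $B=0$ and $\oB=c\tB$ for some $c\ge0$.
\item[(C1)] There are nonzero vectors $v,w$ and real numbers $\lambda,\beta,\gamma$ such that
\begin{gather*}
B=vw^\top,\quad Av=\lambda v,\quad\tA v=0,\quad
\tB=\beta e^{\lambda\theta}B,\quad\oB=\gamma e^{\lambda\theta}B,\\
\beta\gamma\ge0,\qquad(1+\beta)(1+\gamma)\ge0 .
\end{gather*}
\item[(C2)] (C1) holds and $\beta\gamma(1-\beta)(1-\gamma)\ge0$.
\end{description}

\begin{theorem}\label{main}
Let \textup{(H1)--(H2)} hold.
\begin{enumerate}
\item[(i)] The dynamics are universally solvable for deterministic weights if and only if \textup{(C0)} or \textup{(C1)} holds.
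\item[(ii)] They are universally solvable for random weights if and only if \textup{(C0)} or \textup{(C2)} holds.
\end{enumerate}
When the condition for a class holds, $\cT$ has a bounded inverse for all weights in that class. When it fails, for every $T\ge3(\delta\vee\theta)$ there are weights in that class, smooth in time and with $Q_T=0$, such that for any data \textup{(MF)} has either no solution or infinitely many.
\end{theorem}

We make two observations before the proof. First, under (C0) either $L=0$ or $K=cL$ with $c\ge0$. Then $\cT$ is symmetric and coercive, hence invertible, for all random weights.

Second, the substitution
\begin{equation}\label{gauge}
(A,\tA,\tB,\hB)\longmapsto(A-\lambda I,\ e^{-\lambda\delta}\tA,\ e^{-\lambda\theta}\tB,\ e^{-\lambda\theta}\hB)
\end{equation}
multiplies $L(t)$ and $K(t)$ by $e^{-\lambda t}$. If both weights are multiplied by $e^{2\lambda t}$, it turns $\cT$ into $e^{\lambda\cdot}\cT e^{\lambda\cdot}$. Under (C1) we may therefore take $\lambda=0$, and then
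\begin{equation}\label{ell}
L=\ell_\beta B,\qquad K=\ell_\gamma B,\qquad\ell_b:=1_{[0,\infty)}+b\,1_{[\theta,\infty)} .
\end{equation}

\section{Solvability analysis for deterministic weights}

A \emph{pattern} of order $r$ consists of rows $(t_i,p_i)\in\R\times\R^n$ and columns $(s_j,q_j)\in\R\times\R^k$, $1\le i,j\le r$. It defines the matrices
\[
\mathbf L=[p_i^\top L(t_i-s_j)q_j],\qquad\mathbf K=[p_i^\top K(t_i-s_j)q_j].
\]
We call it \emph{bad} if $\det\mathbf L\det\mathbf K<0$. This property is unchanged by \eqref{gauge}. Part (i) of the theorem follows from three lemmas.

\begin{lemma}\label{l:minor}
\textup{(a)} If no pattern is bad, then $\cT$ is invertible for every $T$ and all deterministic weights.

\textup{(b)} If a bad pattern has its times in $[0,T)$, then $\ker\cT\ne\{0\}$ for some smooth deterministic weights with $Q_T=0$.
\end{lemma}

\begin{proof}
(a) For $0\le\tau<T$, let $\cT_\tau$ be the compression of $\Lambda+\cL^*Q\cK$ to the deterministic space $L^2(\tau,T;\R^k)$. Then $\cT_\tau=\Lambda^{1/2}(I+F^*G)\Lambda^{1/2}$, where
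\[
F=Q^{1/2}\cL\Lambda^{-1/2},\qquad G=Q^{1/2}\cK\Lambda^{-1/2}
\]
map this space into $L^2(\mu;\R^n)$. Their Hilbert--Schmidt norms are bounded uniformly in $\tau$.

We use two standard facts about a trace class operator $X$; see \cite[Ch.~3]{S} and \cite[Ch.~V]{GK}. First, $\det(I+X)=\sum_{r\ge0}\operatorname{tr}\wedge^rX$. Second, if this number is nonzero, then $I+X$ is invertible and $\|(I+X)^{-1}\|\le e^{\|X\|_1}/|\det(I+X)|$.

Regard $F,G$ as scalar kernels whose variables are pairs of a time and a coordinate index. The kernel of $\wedge^rF$ is $\det[F(x_i,y_j)]/r!$, so
\[
\det(I+F^*G)=1+\sum_{r\ge1}\frac1{(r!)^2}\iint\det[F(x_i,y_j)]\det[G(x_i,y_j)] .
\]
Each integrand equals $\det\mathbf L\det\mathbf K$ for a pattern in which $p_i$ is a column of $Q_{t_i}^{1/2}$ and $q_j$ is a column of $\Lambda_{s_j}^{-1/2}$. Hence the determinant is at least $1$, and $\sup_\tau\|\cT_\tau^{-1}\|<\infty$.

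Every $m\in\cU_0$ has a representation $m_t=\E m_t+\int_0^tz(\tau,t)\,dW^0_\tau$, and
\[
\|m\|^2=\|\E m\|^2+\E\int_0^T\|z(\tau,\cdot)\|^2_{L^2(\tau,T)}\,d\tau .
\]
By the stochastic Fubini theorem, $\cT$ acts as $\cT_0$ on $\E m$ and as $\cT_\tau$ on each column of $z(\tau,\cdot)$. Its adjoint acts through the $\cT_\tau^*$. Both $\cT$ and $\cT^*$ are thus bounded below, so $\cT$ is invertible.

(b) Move the $s_j$ slightly to the right, and the $t_i$ twice as far. By right continuity we may assume that all times lie in $(0,T)$ and that $t_i-s_j\notin\{0,\theta\}$.

Take a smooth $\chi_\epsilon$ supported in $[-\epsilon,\epsilon]$ with $\int\chi_\epsilon^2=1$. Let $P_t$ be the matrix with columns $\chi_\epsilon(t-t_i)p_i$. Let $V_s$ have the columns $\chi_\epsilon(s-s_j)q_j$, followed by those of $\epsilon I_k$. On $L^2(0,T;\R^{r+k})$ put
\[
X_\epsilon=(P^\top\cL V)^*(P^\top\cK V).
\]
For $j\le r$, the $(i,j)$ kernel of $P^\top\cL V$ differs from $\mathbf L_{ij}\chi_\epsilon(t-t_i)\chi_\epsilon(s-s_j)$ by $o(1)$ in $L^2$. The other kernels are $O(\epsilon)$ in $L^2$. The same holds for $\cK$. Therefore
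\begin{equation}\label{approx}
\|X_\epsilon-U_\epsilon XU_\epsilon^*\|\to0,\qquad X=\mathbf L^\top\mathbf K,
\end{equation}
where $U_\epsilon c=\big((c_j\chi_\epsilon(\cdot-s_j))_{j\le r},0\big)$ is an isometry.

Since $\det X<0$, the matrix $X$ has a negative eigenvalue of odd algebraic multiplicity. On a small circle centered there, the resolvent of $U_\epsilon XU_\epsilon^*$ is bounded uniformly in $\epsilon$. By \eqref{approx}, the Riesz projection of $X_\epsilon$ for this circle has the same odd rank when $\epsilon$ is small. Nonreal eigenvalues come in conjugate pairs, so $X_\epsilon f=-\kappa f$ for some $\kappa>0$ and some real $f\ne0$.

Set $Q=\kappa^{-1}PP^\top$, $\Lambda=(VV^\top)^{-1}$ and $m=Vf$. Then $f=-V^\top\Pi^0\cL^*Q\cK m$. Hence $m\ne0$ and $\cT m=0$.
\end{proof}

\begin{lemma}\label{l:wind}
For any real $t_1,\dots,t_r,s_1,\dots,s_r$, the polynomial $\Delta(b)=\det[\ell_b(t_i-s_j)]$ has the form $c\,b^{l}(1+b)^{l'}$, with $c\in\R$ and integers $l,l'\ge0$.
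\end{lemma}

\begin{proof}
We may assume that the $t_i$ are distinct and $s_1<\dots<s_r$. Let $J_0=(-\infty,s_1)$ and $J_j=[s_j,s_{j+1})$, with $s_{r+1}=\infty$. For $b\in\mathbb C$, we have $\Delta(b)=0$ exactly when some nonzero function $g$, constant on each $J_j$ and zero on $J_0$, satisfies
\begin{equation}\label{gain}
g(t_i)=-b\,g(t_i-\theta),\qquad1\le i\le r .
\end{equation}
Form a multigraph with vertices $J_0,\dots,J_r$. Its $i$th edge goes from the interval containing $t_i-\theta$ to the interval containing $t_i$. For a simple cycle of the underlying undirected multigraph, let $\nu$ be the number of edges traversed forwards minus the number traversed backwards. Loops and pairs of parallel edges count as cycles.

We claim that $|\nu|\le1$. Place the time $t$ at the point $\exp(t+2\pi\sqrt{-1}\,t/\theta)$ of a logarithmic spiral. Draw edge $i$ as the radial segment from $t_i-\theta$ to $t_i$. These segments join consecutive turns, so their interiors meet neither the spiral nor each other. Join successive edges of the cycle by an arc of the spiral, possibly a point, within their common interval. The intervals are disjoint, so we obtain a Jordan curve.

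Time changes by $\nu\theta$ in total along the segments, and hence by $-\nu\theta$ along the arcs. The argument changes only along the arcs. The curve therefore has winding number $-\nu$ about $0$, which proves the claim.

Now suppose that $\Delta(b_0)=0$ with $b_0\in\mathbb C\setminus\{0,-1\}$. By \eqref{gain}, the corresponding $g$ is nonzero at every vertex of some connected component. This component omits $J_0$. Each simple cycle in it satisfies $(-b_0)^\nu=1$, and so $\nu=0$. Hence there is an integer function $h$ on the component that increases by one along every edge. For any $b\ne0$, the function equal to $(-b)^h$ on the component and to zero elsewhere satisfies \eqref{gain}. Thus $\Delta\equiv0$.
\end{proof}

\begin{lemma}\label{l:rigid}
If no bad pattern has its times in $[0,3(\delta\vee\theta))$, then \textup{(C0)} or \textup{(C1)} holds.
\end{lemma}

\begin{proof}
We use an elementary fact about matrices $X,Y$:
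\begin{equation}\label{elem}
(p^\top Xq)(p^\top Yq)\ge0\ \text{ for all }p,q
\quad\Longrightarrow\quad X=0\ \text{ or }\ Y=cX,\ c\ge0 .
\end{equation}
Indeed, $Yq=c(q)Xq$ with $c(q)\ge0$ whenever $Xq\ne0$, and $p^\top Y=c'(p)p^\top X$ whenever $p^\top X\ne0$. Given two such vectors $q_1,q_2$, choose $p$ with $p^\top Xq_1\ne0\ne p^\top Xq_2$. Then $c(q_1)=c'(p)=c(q_2)$.

If $B=0$, then $L(\theta)=\tB$ and $K(\theta)=\oB$, and \eqref{elem} gives (C0). So assume $B\ne0$ and $\hB\ne0$. Note that $K=L=\Phi B$ on $(-\infty,\theta)$ and $K(\theta)-L(\theta)=\hB$.

\smallskip
\emph{Step 1: the control acts along one eigenvector.} Let $0<h<\theta$, and suppose that $L(t)\ne0$ for all $t\in[0,h]$. We show that $L(h)q$ and $Bq'$ are linearly dependent for all $q,q'$.

Suppose they are independent for some $q,q'$. Let $r\ge1$ be the largest integer with $rh<\theta$. For vectors $q_0,\dots,q_r$, put $x_j=\sum_{l\le j}L((j-l)h)q_l$. Choose these vectors so that
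\[
\hB q_0\ne0,\qquad L(\theta-rh)q_r\ne0,\qquad x_j,\ Bq_j\text{ are independent for }1\le j\le r .
\]
This is possible because each requirement fails only on a proper algebraic subset. For the last one, test $q_{j-1}=q$, $q_j=q'$ and the other vectors zero.

Choose $p$ orthogonal to neither $\hB q_0$ nor $L(\theta-rh)q_r$. Multiplying $q_r$ by a nonzero number preserves all these requirements. We can therefore arrange that
\[
y=p^\top\sum_{l=0}^rL(\theta-lh)q_l\qquad\text{and}\qquad y+p^\top\hB q_0
\]
have opposite signs. Choose $p_j$ with $p_j^\top x_j=0$ and $p_j^\top Bq_j=1$. Take the rows $(\theta,p),(h,p_1),\dots,(rh,p_r)$ and the columns $(lh,q_l)$, $0\le l\le r$. Adding all other columns to the first gives $\det\mathbf L=y$ and $\det\mathbf K=y+p^\top\hB q_0$. The pattern is bad, a contradiction.

For small $h$ we have $L(h)=e^{Ah}B$. It follows that $B=vw^\top$ and $Av=\lambda v$. By \eqref{gauge} assume $\lambda=0$. Then $\Phi(t)v=v$ on $[0,\delta]$, and
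\begin{equation}\label{taylor}
\Phi(t)v=v+(t-\delta)\tA v+O((t-\delta)^2)\qquad(t\downarrow\delta).
\end{equation}
If $\delta<\theta$, we may take $h$ slightly larger than $\delta$, and we obtain $\tA v\in\R v$.

\smallskip
\emph{Step 2: the sign conditions.} Suppose $\delta\ge\theta$ or $\tA v=0$, so that $\Phi B=B$ on $[0,\theta]$. Patterns of order one show that \eqref{elem} applies to the pair $(B+\tB,B+\oB)$. The rows $(\theta,p),(\theta/2,v)$ and columns $(0,q),(\theta/2,w)$ give
\[
\det\mathbf L=|v|^2|w|^2\,p^\top\tB q,\qquad\det\mathbf K=|v|^2|w|^2\,p^\top\oB q .
\]
So \eqref{elem} also applies to $(\tB,\oB)$. Each pair is linearly dependent and has difference $\hB\ne0$. All four matrices are therefore multiples of $\hB$, and so is $B$. Thus $\tB=\beta B$ and $\oB=\gamma B$ with $\beta\ne\gamma$, and the two inequalities in (C1) hold.

If $\tA v=0$, we have proved (C1). Otherwise $\delta\ge\theta$. For $t$ slightly larger than $\delta$ we have $K(t)-L(t)=(\gamma-\beta)B$. By \eqref{elem}, $L(t)=\Phi(t)B+\beta B$ is then a multiple of $B$, and \eqref{taylor} gives $\tA v\in\R v$.

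\smallskip
\emph{Step 3: reduction to a scalar kernel.} It remains to exclude $\tA v=\alpha v$ with $\alpha\ne0$. In that case $\Phi v=\varphi v$, where $\varphi$ is the fundamental solution of $\dot\varphi(t)=\alpha\varphi(t-\delta)$.

Use the same $p$ in all rows and the same $q$ in all columns, with $p^\top Bq=1$ and $p^\top\hB q\ne0$. Put $\beta=p^\top\tB q$ and $\gamma=p^\top\oB q$. Then $p^\top L(t)q=\varphi(t)+\beta\varphi(t-\theta)$ for $t\le\theta$. If $\delta\ge\theta$, this holds for all $t$ by Step 2. The same is true of $K$ and $\gamma$. It thus suffices to find times, lying in $[0,\theta]$ if $\delta<\theta$, for which
\[
\Delta(b)=\det[\varphi(t_i-s_j)+b\,\varphi(t_i-s_j-\theta)]
\]
has degree one and has its root strictly between $\beta$ and $\gamma$.

Encode a combination of columns by the step function $g=\sum c_j1_{[s_j,\infty)}$, and use the values of $g$ as variables. The function $y=\sum c_j\varphi(\cdot-s_j)$ satisfies
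\[
y(t)=g(t)+\alpha\int_{-\infty}^{t-\delta}y,
\]
and the row at time $t$ is the linear form $y(t)+b\,y(t-\theta)$.

\smallskip
\emph{Step 4: the case $\delta\ne\theta$.} Choose $s\in(0,\delta)$ with $\omega:=\varphi(\theta)-\varphi(\theta-s)\ne0$. If $\theta<\delta$, take $s>\max(\theta,\delta-\theta)$, which gives $\omega=1$. If $\theta>\delta$, such an $s$ exists because $\varphi$ is a polynomial of degree $j$ on $[j\delta,(j+1)\delta]$.

Choose $\rho\ne0$ with $-\rho\omega$ strictly between $\beta$ and $\gamma$. For small $h>0$ define
\[
\begin{array}{lll}
g^*=1_{[0,h)}+\rho1_{[h,s)},&\tau_1=h(1-1/\rho),&\text{if }\rho<0,\\[2pt]
g^*=1_{[0,h)}-2\cdot1_{[h,2h)}+\rho1_{[2h,s)},&\tau_1=3h/2,\ \tau_2=h(2+1/\rho),&\text{if }\rho>0 .
\end{array}
\]
Then $\int_0^{\tau_i}g^*=0$. Put the columns at the jumps of $g^*$, and the rows at $\delta$, at the $\delta+\tau_i$, and at $\theta$. After subtracting the first row from the middle ones, the rows are
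\[
g(s)+b\,g(\delta-\theta),\qquad\alpha\int_0^{\tau_i}g,\qquad y(\theta)+b\,g(0).
\]
The term $b\,g(\delta-\theta)$ can be deleted without changing the determinant. It is zero if $\delta<\theta$, and if $\delta>\theta$ the variable $g(s)$ occurs in no other row.

All rows but the last are now free of $b$ and vanish on $g^*$. They are linearly independent, since each $\tau_i$ lies in a new step. Hence $\Delta(b)$ is a nonzero constant times $y^*(\theta)+b$, where $y^*$ corresponds to $g^*$. As $h\to0$, we have $y^*(\theta)\to\rho\omega$. The pattern is therefore bad for small $h$.

\smallskip
\emph{Step 5: the case $\delta=\theta$.} Choose the unit of time so that $\theta=1$. Put the columns at $0,1,\frac32,2$, and call the values of $g$ there $g_0,\dots,g_3$. Put the rows at $\frac32-h$, $\frac32+h$, $\frac52-h_1$, $\frac52+h_2$, with $h,h_1,h_2\in(0,\frac12)$. With $Y_j=g_j+\alpha g_0/2$, the first two rows are
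\[
Y_1+(b-\alpha h)g_0,\qquad Y_2+(b+\alpha h)g_0 .
\]
The third row contains $g_3$ with coefficient one. The fourth minus the third is
\[
\alpha(h_1Y_1+h_2Y_2)+\tfrac12\alpha^2(h_2^2-h_1^2)g_0+b(Y_2-Y_1)+b\alpha(h_1+h_2)g_0 .
\]
Eliminating $Y_1$ and $Y_2$ gives
\[
\Delta(b)=\pm\alpha\Big[\alpha(h_2-h_1)\Big(\frac{h_1+h_2}2-h\Big)-2hb\Big].
\]
Keep $h_1+h_2=\frac12$ and take $h$ small. By choosing $h_2-h_1$ we can place the root at any prescribed real number. So there is again a bad pattern.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Under (C1), by \eqref{ell} and Lemma~\ref{l:wind}, every product $\det\mathbf L\det\mathbf K$ is a square times $(\beta\gamma)^l\big((1+\beta)(1+\gamma)\big)^{l'}$. No pattern is bad, so $\cT$ is invertible by Lemma~\ref{l:minor}(a). If (C0) and (C1) both fail and $T\ge3(\delta\vee\theta)$, then Lemmas~\ref{l:rigid} and~\ref{l:minor}(b) give weights for which $\cT$ is not injective. Proposition~\ref{p:nce} completes the proof.
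\end{proof}

\section{Solvability analysis for random weights}

With random weights the determinant argument is no longer available, and we use a nonlinear test function. Write $\E_t=\E[\,\cdot\,|\cF^0_t]$, and extend processes by zero to negative times.

Assume (C2), with $\lambda=0$. Recall that $I+XY$ is invertible if and only if $I+YX$ is. Applied to $\Lambda^{-1}\cT$, this reduces the invertibility of $\cT$ to the case $n=k=1$, $B=1$, with weights $v^\top Qv$ and $(w^\top\Lambda^{-1}w)^{-1}$. Passing to $\cT^*$ exchanges $\beta$ and $\gamma$. If $\beta\gamma>0$, then (C2) places $|\beta|$ and $|\gamma|$ on the same closed side of $1$. We may therefore assume one of the following:
\[
\text{(a) }\ \gamma=0,\ \beta\ge-1;\qquad\qquad
\text{(b) }\ \beta\gamma>0,\ |\beta|=|\gamma|^\rho\text{ for some }\rho\in[0,1].
\]

Put $Z=\Pi^0\cL^*Q\cK$, and let $\bar D$ be an upper bound for $\Lambda^{-1}$. Let $\mathcal D_\tau$ be the set of progressive processes $D$ with $0\le D\le\bar D$ that vanish on $[0,\tau)$. Call $\tau$ \emph{good} if, for every $D\in\mathcal D_\tau$, the operator $I+DZ$ is invertible both on $\cU_0$ and on the space of bounded progressive processes. Below, $C$ denotes constants that depend only on $T,\bar D,\|Q\|_\infty,\beta,\gamma$.

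\begin{lemma}\label{l:apriori}
Let $\tau$ be good and $D\in\mathcal D_\tau$. Let $f\in\cU_0$ be bounded and vanish on $[\tau,T]$. Put $u=(I+DZ)^{-1}f$ and $g_t=\int_0^tu_s\,ds$. Then
\[
\E_\tau\sup_{t\le T}|g_t|\le C\int_0^\tau|f_s|\,ds .
\]
\end{lemma}

\begin{proof}
The process $u$ is bounded. It equals $f$ before $\tau$ and $-DZu$ after $\tau$.

\emph{Case} (a). Here $\cK u=g$ and $\ell_\beta\ge0$. Let $S$ be the first zero of $g$ in $[\tau,T]$, with $\inf\emptyset=\infty$. The value $(Zu)_t$ involves only $g$ on $[t,T]$. Hence $u'=u1_{[S,T]}$ solves $u'+D1_{[S,T]}Zu'=0$, and $u'=0$ because $\tau$ is good. So on $[\tau,T]$ the process $g$ has weakly the sign of $g_\tau$, and $u$ has weakly the opposite sign. Thus $|g_t|\le|g_\tau|$ there.

\emph{Case} (b). Let $\phi(x)=x$ for $|x|\le1$ and $\phi(x)=\operatorname{sgn}(x)|x|^\rho$ for $|x|\ge1$. Then
\begin{equation}\label{phi}
(x+\gamma y)(\phi(x)+\beta\phi(y))\ge-C\qquad(x,y\in\R).
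\end{equation}
To see this, note that $\psi(x)=\operatorname{sgn}(x)|x|^\rho$ is nondecreasing and $\psi(-\gamma y)=-\beta\psi(y)$. So the product is nonnegative when $|x|,|y|\ge1$. If one variable is in $[-1,1]$ and the other is large, the two factors have weakly the same sign; for $\rho=0$ this uses $|\beta|=1$. The remaining region is bounded.

Let $S\ge\tau$ be a stopping time, and work on $\{S\le T\}$. Let $\kappa\ge\sup_{t\le S}|g_t|$ be $\cF^0_S$-measurable and bounded away from zero. Put $z_t=(g_t-g_{t\wedge S})/\kappa$. Then
\[
\big|(\cK u)_t/\kappa-z_t-\gamma z_{t-\theta}\big|\le1+|\gamma| .
\]
After $S$ we have $u^2\le-\bar D\,u\,Zu$. The process $\phi'(z)\dot z$ is bounded, adapted and zero before $S$, and $\cL$ maps it to $\phi(z_t)+\beta\phi(z_{t-\theta})$. Multiply the last inequality by $\phi'(z)/\kappa^2$ and integrate. By \eqref{phi},
\begin{align*}
H:=\E_S\int_S^T\phi'(z_t)\dot z_t^2\,dt
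&\le-\bar D\,\E_S\int Q_t\frac{(\cK u)_t}{\kappa}\big(\phi(z_t)+\beta\phi(z_{t-\theta})\big)\mu(dt)\\
&\le C\Big(1+\E_S\sup_t|z_t|^\rho\Big).
\end{align*}
If $\rho=0$, this bounds $H$. If $\rho>0$, apply the Cauchy--Schwarz inequality to the derivative of $\int_0^{z_t}\sqrt{\phi'}$. This gives $\E_S\sup_t|z_t|^{1+\rho}\le C(1+H)$, and Young's inequality then bounds $H$. In both cases $H\le C_0$ for a constant $C_0$.

Let $S'$ be the first time that $|z|=1$. Since $\phi'(z)=1$ before $S'$, we have $\E_S[1/(S'-S)]\le H\le C_0$. The inequality $e^{-x}\le1/x$ yields
\[
\E_S\,e^{-4C_0(S'-S)}\le\tfrac14 .
\]
Also $|g|\le2\kappa$ up to $S'\wedge T$. Start from $S_0=\tau$ and $\kappa_0=\epsilon+\int_0^\tau|f|$, and iterate with $S_{j+1}=S_j'$ and $\kappa_j=2^j\kappa_0$. Then $P(S_j\le T\,|\,\cF^0_\tau)\le e^{4C_0T}4^{-j}$, so
\[
\E_\tau\sup_t|g_t|\le\sum_{j\ge0}2^{j+1}\kappa_0\,e^{4C_0T}4^{-j}=4e^{4C_0T}\kappa_0 .
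\]
Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
\emph{Sufficiency.} The time $T$ is good. Suppose $\tau$ is good, and let $\tau'=(\tau-\epsilon)^+$. Split $D\in\mathcal D_{\tau'}$ into $D_1=D1_{[\tau',\tau)}$ and $D_2=D-D_1$. Then
\[
I+DZ=(I+Y)(I+D_2Z),\qquad Y=D_1Z(I+D_2Z)^{-1}.
\]
The range of $Y$ consists of processes supported in $[\tau',\tau)$. For bounded $f$ with this support, Lemma~\ref{l:apriori} gives
\[
|(Yf)_t|\le C\,\E_t\int_{\tau'}^\tau|f_s|\,ds .
\]
On such processes $Y$ therefore has norm at most $C\epsilon$ in the supremum norm and, by density, in $\cU_0$. So its spectral radius on either whole space is at most $C\epsilon$. With $\epsilon=1/(2C)$, the time $\tau'$ is good. After finitely many steps we find that $0$ is good. Taking $D=\Lambda^{-1}$ shows that $\cT$ is invertible.

\emph{Necessity.} In view of part (i), we need only treat (C1) with $\beta,\gamma>0$ strictly on opposite sides of $1$. We work in the original dimensions, with $\lambda=0$. A random event lets us build a cycle with $\nu=2$, which Lemma~\ref{l:wind} excludes on a single time axis.

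Choose the unit of time so that $\theta=20$, and let $T\ge60$. Let $\mathcal G$ be generated by the increments of $W^0$ on $[24,26]$, and take $E\in\mathcal G$ with $P(E)=\frac12$. Repeat the construction of Lemma~\ref{l:minor}(b) with $p_i=v/|v|^2$, $q_j=w/|w|^2$ and
\[
(s_j)=(1,11,23,27),\qquad(t_i)=(22,32,44,28).
\]
Multiply the fourth column of $V$ by $1_E$, and the columns of $P$ by $1,1_{E^c},1_E,1_E$. For $\epsilon<1$ these matrices are adapted.

Let $X_\epsilon=V^\top\Pi^0\cL^*PP^\top\cK V$ act on the adapted processes that are $\mathcal G$-measurable. This subspace is invariant, and its elements are deterministic before time $24$. The same kernel estimate gives \eqref{approx}. Now $U_\epsilon$ is defined on $\R^3\oplus1_EL^2(\mathcal G)$, and $X=\mathsf L_\beta^*\mathsf L_\gamma$, where, with $g_j=c_1+\dots+c_j$,
\[
\mathsf L_bc=\big(g_2+bg_1,\ 1_{E^c}(g_3+bg_2),\ 1_E(g_4+bg_3),\ 1_E(g_4+bg_1)\big)\in L^2(\mathcal G)^4 .
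\]
The four-dimensional subspace $\{c_4\in\R1_E\}$ reduces $X$, and $X=2I$ on its orthogonal complement. On that subspace $\mathsf L_b$ has, in the variables $g_j|_E$, the determinant
\[
\det\begin{pmatrix}b&1&0&0\\0&b&1&0\\0&0&b&1\\b&0&0&1\end{pmatrix}=b^3-b .
\]
So the determinant of $X$ there is a positive multiple of $(\beta^3-\beta)(\gamma^3-\gamma)<0$. Hence $X$ has an isolated negative eigenvalue of finite odd multiplicity. The last two paragraphs of the proof of Lemma~\ref{l:minor}(b) now give random weights with $\ker\cT\ne\{0\}$.
\end{proof}

\section{Nash equilibrium analysis}

We return to Problem (LD) with a fixed $N\ge2$.

\begin{theorem}\label{t:N}
Let \textup{(H1)--(H2)} hold.
\begin{enumerate}
\item[(i)] Fix either class of weights. Problem \textup{(LD)} has exactly one solution for all horizons, data and weights in the class if and only if the corresponding condition of Theorem~\ref{main} holds both for $\hB$ and with $\hB$ replaced by $-\hB/(N-1)$.
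\item[(ii)] For any solution $m$ of \eqref{nce}, the profile $(m+\check u^i)_{i\le N}$ solves \textup{(LD)} exactly. Against open-loop deviations adapted to all the noises, it is an $\epsilon$-Nash equilibrium with $\epsilon=O(1/N)$.
\end{enumerate}
\end{theorem}

Exact decentralized equilibria of finite LQG games without delay appear in \cite{WZFL}.

\begin{proof}
The optimality condition of agent $i$ is \eqref{foc} with $m$ replaced by $\frac1{N-1}\sum_{j\ne i}u^j$. Conditioning first on $\cF^i_T$ replaces each $u^j$, $j\ne i$, by $\E^0u^j$. Write $\E^0u^j=m+d^j$ with $\sum_jd^j=0$. Splitting the equation as in Proposition~\ref{p:nce} gives
\[
u^i=m+d^i+\check u^i,\qquad\cT m+\cT^{(N)}d^i=-\Pi^0\cL^*Q\bar\zeta,
\]
where $\cT^{(N)}$ is $\cT$ with $\hB$ replaced by $-\hB/(N-1)$. By averaging over $i$, the second equation is equivalent to \eqref{nce} together with $\cT^{(N)}d^i=0$ for all $i$.

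If both operators are invertible, there is exactly one equilibrium. If either has a kernel, the zero data give infinitely many. Theorem~\ref{main} now proves (i). The choice $d^i=0$ proves the first claim of (ii).

For the second claim, \eqref{foc} and the independence of the noises show that the gradient of $\mathcal J^i$ on the larger control space is the adapted projection of
\[
\cL^*Q(\cK-\cL)\frac1{N-1}\sum_{j\ne i}\check u^j .
\]
Given $\cF^0_T$, the $\check u^j$ are independent, centered and identically distributed. So the squared norm of the gradient is $O(1/N)$. If $\Lambda\ge cI$, a deviation gains at most this squared norm divided by $2c$.
\end{proof}

\section{Special cases}\label{s:cases}

\textbf{Case I.} Let $\tA=0$ and $\tB=0$, as in the first special case of \cite{LW}, and let $B,\hB\ne0$. For either class of weights, universal solvability holds exactly when
\[
B=vw^\top,\qquad Av=\lambda v,\qquad\hB=\gamma e^{\lambda\theta}B,\qquad\gamma\ge-1 .
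\]
For $N$ agents the last condition becomes $-1\le\gamma\le N-1$. If $B$ has rank at least two, every nonzero $\hB$ destroys universal solvability, however small $\hB$ and $\theta$ are.

For an explicit failure, take $n=k=1$, $A=0$, $B=1$, $\hB=-2$, $\theta=1$ and $T=3$. Let $a=1$, $\eta=0$, $\Lambda=1$, $Q_3=1$ and $Q_t=0$ for $t<3$. In an equilibrium, \eqref{foc} gives $\E m_t=-\E x_3$. The state equation then gives
\[
\E x_3=1-3\,\E x_3+4\,\E x_3,
\]
which is impossible. Thus the standing assumptions of \cite{LW} do not by themselves make the consistency system solvable.

\medskip\noindent
\textbf{Case II.} Let $n=k=1$, $A=0$, $B=1$ and $\tB=\frac12$. Theorem~\ref{main} gives the following exact ranges for universal solvability.
\[
\begin{array}{c|cc}
&\text{deterministic weights}&\text{random weights}\\ \hline
\tA=0&\hB\ge-\frac12&-\frac12\le\hB\le\frac12\\[2pt]
\tA\ne0&\hB=0&\hB=0
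\end{array}
\]
The first row is not explained by coercivity or contraction. Take $\tA=0$, $\hB\ne0$, $T>\theta$, $\Lambda=1$ and only a terminal weight $M$. For deterministic $m$,
\[
\langle\cT m,m\rangle=\|m\|^2+M(\cL m)_T(\cK m)_T .
\]
The two linear forms on the right are independent, so $\cT$ is indefinite for large $M$. Moreover, the linear part of the best-response map has the eigenvalue
\[
-\frac{\frac32M\hB\,(T-\theta)}{1+M\int_0^TL(t)^2\,dt},
\]
which tends to $-\infty$ as $\hB\to\infty$. For large $\hB$ that map is a contraction in no norm, yet the equilibrium exists and is unique for every horizon and all deterministic weights.

\begin{thebibliography}{99}
\bibitem{ANV} E. Abi Jaber, E. Neuman and M. Vo\ss, Equilibrium in functional stochastic games with mean-field interaction, arXiv:2306.05433.
\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung, Linear-quadratic mean field games, \emph{J. Optim. Theory Appl.} 169 (2016).
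\bibitem{CFMS} R. Carmona, J.-P. Fouque, S. M. Mousavi and L.-H. Sun, Systemic risk and stochastic games with delay, arXiv:1607.06373.
\bibitem{CWY} L. Chen, Z. Wu and Z. Yu, Delayed stochastic linear-quadratic control problem and related applications, \emph{J. Appl. Math.} (2012), Article 835319.
\bibitem{CF} G. Craciun and M. Feinberg, Multiple equilibria in complex chemical reaction networks: I. The injectivity property, \emph{SIAM J. Appl. Math.} 65 (2005).
\bibitem{D} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, \emph{Stochastic Process. Appl.} 99 (2002).
\bibitem{FGG} S. Federico, D. Ghilli and F. Gozzi, Linear-quadratic mean field games in Hilbert spaces, arXiv:2402.14935.
\bibitem{FMP} N. Fontana, M. Martini and H. Pham, Linear-quadratic mean field games with Volterra dynamics, arXiv:2610.37622.
\bibitem{FZ} J.-P. Fouque and Z. Zhang, Mean field game with delay: a toy model, arXiv:1807.04795.
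\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, AMS, 1969.
\bibitem{HR} L. S. Heath and A. L. Rosenberg, Laying out graphs using queues, \emph{SIAM J. Comput.} 21 (1992).
\bibitem{HL} J. Huang and N. Li, Linear-quadratic mean-field game for stochastic delayed systems, \emph{IEEE Trans. Automat. Control} 63 (2018).
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{LW} N. Li and S. Wang, A class of linear-quadratic-Gaussian (LQG) mean-field game (MFG) of stochastic delay systems, arXiv:1510.00498.
\bibitem{LF} H. Liu and D. Firoozi, Infinite-dimensional LQ mean field games with common noise: small and arbitrary finite time horizons, arXiv:2601.13493.
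\bibitem{MFR} S. M\"uller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu and A. Dickenstein, Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry, \emph{Found. Comput. Math.} 16 (2016).
\bibitem{NT} E. Neuman and S. Tuschmann, Stochastic graphon games with memory, arXiv:2411.05896.
\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).
\bibitem{S} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., AMS, 2005.
\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams, \emph{Automatica} 148 (2023).
\bibitem{Z} T. Zaslavsky, Biased graphs. I. Bias, balance, and gains, \emph{J. Combin. Theory Ser. B} 47 (1989).
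\end{thebibliography}

\end{document}
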